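# Learning Observable POMDPs with Rich Observations from Polynomially Many Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP is *observable* if well-separated distributions over hidden states produce well-separated distributions over observations. Such POMDPs can be learned in quasi-polynomial time when there are few possible observations. When each observation is a high-dimensional object, existing algorithms either assume deterministic hidden dynamics or optimize over a class of models, for which no efficient method is known.

We give an end-to-end algorithm for arbitrary hidden dynamics and arbitrarily large observation spaces. Suppose that the emission likelihoods, relative to an unknown base measure, are sparse or $\ell_1$-bounded combinations of $d$ known features. The algorithm finds a near-optimal policy from a number of episodes that is polynomial in the size of the hidden model, the $\ell_1$ bound and $\log d$. Its running time is $\mathrm{poly}(d)$ times a quasi-polynomial factor that does not depend on $d$. Under the Exponential Time Hypothesis, a quasi-polynomial factor is needed even when the model is known.

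The result follows from a general reduction to improper regression on single observations. Its main component is a linear program that turns one-step predictions into a filter without compounding their errors. As an application, we learn POMDPs whose sensors are noisy decision trees.

## 1 Introduction

An agent that acts through a camera faces two difficulties. One image does not determine the state of the world, so the agent needs memory. And it never sees the same image twice, so it needs to generalize. A satisfactory algorithm for such *partially observable Markov decision processes* (POMDPs) should

1. tolerate an enormous observation space,
2. use polynomially many episodes, and
3. have a running time guarantee that does not rest on an unimplemented oracle.

Some assumption is required, since general POMDPs are intractable both statistically and computationally. We use the standard one, *$\gamma$-observability*: the emission map shrinks the total variation distance between two state distributions by at most a factor $\gamma$. It places no restriction on the hidden dynamics.

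### 1.1 Model

There are $S$ hidden states, $A$ actions and $H$ steps. The learner knows a feature map $\phi:\mathcal O\to[-1,1]^d$ on observations. We call the emissions *$B$-linear* if
$$O_h(o\mid s)=\nu_h(o)\,\langle\theta_{h,s},\phi(o)\rangle,\qquad \|\theta_{h,s}\|_1\le B,$$
for unknown vectors $\theta_{h,s}$ and unknown distributions $\nu_h$. The distributions $\nu_h$ are unrestricted, so the law of the observations cannot be estimated. Most features may be irrelevant.

**Main Question.** *Can an observable POMDP with $B$-linear emissions be learned from $\mathrm{poly}(S,A,H,B,\log d)$ episodes, in time comparable to that of planning in a small POMDP?*

**Prior work.** Golowich, Moitra and Rohatgi [GMR22] learn observable POMDPs without oracles. Both their time and their sample complexity are quasi-polynomial in $|\mathcal O|$. The algorithms of [JKKL20, LCSJ22] use $\mathrm{poly}(|\mathcal O|)$ episodes and search over all plausible models.

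For large observation spaces, sample-efficient methods are given in [CYW22, USL+22, CBM23, LNSJ23, ZUSL23]. They optimize over a class of models or value functions and have no running time guarantee. The algorithm of [GLW+23] for low-rank POMDPs needs a maximum likelihood oracle and quasi-polynomially many episodes. The algorithm of [USL+23] is efficient, but requires deterministic hidden dynamics.

### 1.2 Main result

We answer the question affirmatively.

**Theorem 1.1** (informal version of Corollary 7.2). *An $\epsilon$-optimal policy for a $\gamma$-observable POMDP with $B$-linear emissions can be learned, with probability $1-\delta$, from*
$$\mathrm{poly}(S,A,H,B,\gamma^{-1},\epsilon^{-1},\log(d/\delta))$$
*episodes. The running time is $\mathrm{poly}(d,\log(1/\delta))\cdot N^{O(\gamma^{-2}\log N)}$, where $N=SAHB/(\gamma\epsilon)$.*

Neither bound involves $|\mathcal O|$, and we make no reachability, mixing or rank assumption on the dynamics. Under the Exponential Time Hypothesis, planning in a *known* tabular POMDP with constant $\gamma$ already takes quasi-polynomial time [GMR23]. We have not optimized the polynomials, and their degrees are large.

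The algorithm uses linearity in only two ways. It regresses bounded labels on a single observation. It also needs the features to *witness* observability, meaning that their means stably determine the distribution of the state. These two properties suffice in general.

**Theorem 1.2** (informal version of Theorem 7.1). *Given $d$ features that witness observability, learning an observable POMDP reduces to improper, well-specified regression on single observations. The overhead in episodes is polynomial in the hidden parameters and $\log d$. The running time has the same form as in Theorem 1.1.*

Regression is already necessary for block MDPs, the special case in which each observation determines the state [GMR24a, RF25]. By itself it is insufficient even there, under a cryptographic assumption [GMR24b].

**Our techniques.** We never fit a POMDP. Regression gives one-step predictions, which need not define a valid model. We turn them into a filter in two steps:

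- One linear program solves jointly for predictors of all continuations of length $L=O(\gamma^{-2}\log N)$. It is quasi-polynomially large, but needs its inputs only to inverse polynomial accuracy.
- The program can only involve finitely many observations. To apply it to a new observation, we hide that observation among sampled ones and use symmetry.

Exploration is then driven by how far this filter is from agreeing with the one-step predictions.

### 1.3 Application: decision tree sensors

Let $\mathcal O=\{0,1\}^p$. Say that a POMDP has *depth-$k$ sensors* if each step has an unknown decision tree of depth $k$ such that, given the leaf that it reaches, the observation is independent of the state. The leaf may be a very noisy signal of the state, and the distribution within each leaf is arbitrary.

**Corollary 1.3.** *A $\gamma$-observable POMDP with depth-$k$ sensors can be learned from $\mathrm{poly}(S,A,H,2^k,\gamma^{-1},\epsilon^{-1},\log(p/\delta))$ episodes. The running time is $p^{O(k)}\,\mathrm{polylog}(1/\delta)\cdot N^{O(\gamma^{-2}\log N)}$, where $N=SAH2^k/(\gamma\epsilon)$.*

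The case in which the leaf determines the state was solved in [GMR24a].

### 1.4 Additional related work

**Operators and filters.** Estimating observable operators from three consecutive observations is standard [HKZ12, JKKL20], and [HDG15] does so by regression. Telescoping one-step errors through operators of bounded $\ell_1$ norm is central to [JKKL20, LCSJ22, CBM23]. We impose such a bound as a convex constraint. That observable POMDPs forget their prior exponentially fast is due to [GMR23]. Appendix A proves the form that we need.

**Sampling and exploration.** Our analysis replaces a huge space by importance-weighted samples inside a convex program, as in the *emulators* of [GMR24a]. Adding spliced policies to an exploratory set also appears in [GMR22, GMR24a]. The symmetry argument is of the leave-one-out type [HLW94]. The planner is a form of sparse sampling [Rus97, KMN02].

### 1.5 Organization of the paper

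Section 2 gives definitions, and Section 3 gives an overview. Sections 4, 5 and 6 treat estimation, filtering and planning. Section 7 proves the main theorem. The appendices cover belief contraction and linear emissions.

## 2 Preliminaries

### 2.1 Observable POMDPs

The observation set $\mathcal O$ is finite, but its size plays no role. An episode starts from $s_1\sim\mu_1$. At step $h\in[H]$ the agent

- sees $o_h\sim O_h(\cdot\mid s_h)$,
- picks $a_h\in[A]$, and
- pays a known loss $\ell_h(o_h,a_h)\in[0,1]$.

The state then moves according to the column-stochastic matrix $T_{h,a_h}$. As usual, feedback that depends on the hidden state is modelled as part of the next observation.

Policies may depend on the whole history. We write $\mathrm{cost}(\pi)$ for the expected total loss and $\mathrm{cost}^\star$ for its minimum. Let $\mathrm{cost}^\star_h(x)$ be the optimal loss from step $h$ onwards when $s_h\sim x$, extended homogeneously to all vectors $x\ge0$.

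We view $O_h$ as an $\mathcal O\times S$ matrix, and put
$$W_h(o,a)=T_{h,a}\,\mathrm{diag}(O_h(o\mid\cdot)).$$
For all $v\in\mathbb R^S$ and all choices $a(o)$, we have $\sum_o\|W_h(o,a(o))v\|_1\le\|v\|_1$.

**Definition 2.1.** The POMDP is *$\gamma$-observable* if $\|O_hv\|_1\ge\gamma\|v\|_1$ for all $h$ and all $v$ with $\sum_sv(s)=0$.

### 2.2 Witnesses and regression

We assume $\phi_1\equiv1$. Define $M_h\in[-1,1]^{d\times S}$ by $M_h[j,s]=\mathbb E[\phi_j(o_h)\mid s_h=s]$.

**Definition 2.2.** The map $\phi$ is a *$\kappa$-witness* if each $M_h$ has a left inverse $G_h$ with $\sum_{s,j}|G_h[s,j]|\le\kappa$.

In this case $\kappa\ge1$, and
$$\|M_hv\|_\infty\le\|v\|_1\le\kappa\|M_hv\|_\infty. \tag{1}$$
We append a step $H+1$ with one state and one observation. Its feature vector is the first basis vector $\mathbf e_1$, so Definition 2.2 holds there too.

**Definition 2.3.** A *regression oracle* receives $n_{\rm reg}(\eta,\delta)$ independent pairs $(o,y)$. They are generated by drawing $(s,y)$ from an arbitrary distribution on $[S]\times[-1,1]$ and then drawing $o\sim O_h(\cdot\mid s)$. With probability $1-\delta$, the oracle returns $\hat f:\mathcal O\to[-1,1]$ with $\mathbb E\,|\hat f(o)-\mathbb E[y\mid o]|\le\eta$.

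We count an oracle call, or an evaluation of $\hat f$, $\phi_j$ or $\ell_h$, as one step. Their values are assumed to have polynomial bit length.

### 2.3 Parameters

Fix $\epsilon\in(0,1/2)$ and a large absolute constant $C_0$. Set
$$\sigma=\frac{\epsilon}{C_0SAH^4\kappa^2},\qquad \sigma'=\frac{\sigma^2}{A\kappa},\qquad R=\frac{A\kappa}{\sigma'},\qquad \eta=\frac{\sigma^2}{SA^2H\kappa R^2},\qquad \zeta=12SA\kappa\eta,$$
$$L=\min\Big\{H,\Big\lceil\frac4{\gamma^2}\ln\frac{2A}{\sigma^2}\Big\rceil\Big\},\qquad n=\Big\lceil \frac{C_0H^2}{\eta^2}\ln\frac{SAHd}{\eta}\Big\rceil .$$
We will use that $R^2\eta\le\sigma$, that $AHR\zeta\le12\sigma^2$, and that $\eta\le\sigma'/A$.

## 3 Technical overview

The algorithm keeps a pool of policies and collects data with their uniform mixture $\rho$. It represents a belief as $V_hc$. The columns of the unknown matrix $V_h$ are signed state measures that can be produced by reweighting the data. Regression predicts how each column evolves for one step, so the prediction error for $V_hc$ is proportional to $\|c\|_1$.

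**The difficulty with filtering.** One could update $c$ after each observation and project it back to an $\ell_1$ ball. But beliefs put some mass on states that $\rho$ rarely visits, and that mass has no short representation. Projection may replace it by an error $\kappa$ times larger, which can then flow into other rare states. Over $L$ steps, this argument loses a quasi-polynomial factor $\kappa^L$ in the sample complexity.

**Solving for all steps at once.** For each continuation $\tau$, we instead seek a linear map from the current feature means to those at the end of $\tau$. The relations between these maps are linear. The requirement that their norms sum to $O(\kappa)$ under every policy is convex, and the true maps satisfy it. For any solution, an error made at one step is multiplied by $O(\kappa)$ only once.

**New observations.** The program is written over $n$ sampled observations per step, and it is accurate on average over them. We do not know that its solution extends to other observations. We therefore solve it afresh for each real history, with the real observations inserted at random positions that the program is not told.

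**Exploration.** The planner subtracts a bonus from the loss wherever the filter disagrees with the one-step predictions. This gives optimism for any filter. The bonus is small unless the new policy, or a splice of it with $\rho$, visits rare states. We add all of these policies to the pool, so this can happen in only a small fraction of rounds.

## 4 Estimating the one-step operators

Fix a policy $\rho$ throughout Sections 4–6, and let $\rho_h$ be the law of $s_h$ under it. To *roll in to step $h$*, follow $\rho$, except that $a_{h-1}$ is uniform when $h\ge2$. Let $\mu_h$ and $m_h$ be the resulting laws of $s_h$ and $o_h$. Then $\mu_h\ge\rho_h/A$. Call the states in
$$\mathcal C_h=\{s:\rho_h(s)\ge\sigma'\}$$
*covered*.

For $h\ge2$ and $i=(j,a)\in[d]\times[A]$, let $\psi_i=\phi_j(o_{h-1})\,\mathbf 1[a_{h-1}=a]$. For $h=1$ there is a single index $i$, with $\psi_i=1$. Let $V_h$ be the matrix with columns $\mathbb E[\psi_i\,\mathbf e_{s_h}]$, where the expectation is under the roll-in. Each column is bounded entrywise, in absolute value, by $\mu_h$. Define
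$$Q_h=M_hV_h,\qquad Y_{h,a}(o)=\frac{M_{h+1}W_h(o,a)V_h}{m_h(o)}.$$
If $m_h(o)=0$, the numerator vanishes and we set $Y_{h,a}(o)=0$.

**Lemma 4.1** (Short representations).

1. *There is a known vector $c_h^0$ with $\mu_h=V_hc^0_h$ and $\|c_h^0\|_1\le A$.*
2. *If $x\ge0$ is supported on $\mathcal C_{h-1}$, then $T_{h-1,a}x=V_hc$ for some $c$ with $\|c\|_1\le R\|x\|_1$.*

*Proof.* For $h\ge2$, column $(j,a)$ of $V_h$ is $A^{-1}T_{h-1,a}\,\mathrm{diag}(\rho_{h-1})M_{h-1}^\top\mathbf e_j$. For the first claim, sum the columns $(1,a)$, or take the only column if $h=1$. For the second, put the coefficients $A\,G_{h-1}^\top(x/\rho_{h-1})$ on the columns $(\cdot,a)$. Their $\ell_1$ norm is at most $A\kappa\|x\|_1/\sigma'$. ∎

**Lemma 4.2** (Estimation). *Let $\eta_0=\eta/(5\kappa^2)$. From*
$$O(AH)\cdot\Big(n_{\rm reg}\big(\eta_0,\ \eta/(2HA^2d^2)\big)+\eta_0^{-2}\log(AHd/\eta)\Big)$$
*episodes, and in time polynomial in this number and $d$, one can compute $\hat Q_h$ and $\hat Y_{h,a}(\cdot)$ with entries in $[-1,1]$. With probability $1-\eta$ they satisfy, for all $h,a,i$,*
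$$\|(\hat Q_h-Q_h)\mathbf e_i\|_\infty\le\eta,\qquad \mathbb E_{o\sim m_h}\|(\hat Y_{h,a}(o)-Y_{h,a}(o))\mathbf e_i\|_\infty\le\eta. \tag{2}$$

*Proof.* The entries of $Q_h$ are the means $\mathbb E[\psi_i\phi_j(o_h)]$, which we estimate empirically.

Fix $h\le H$ and $a$. Roll in to step $h$ and play $a$. Then
$$Y_{h,a}(o)[j,i]=\mathbb E[\psi_i\phi_j(o_{h+1})\mid o_h=o].$$
The label is independent of $o_h$ given $s_h$. So the oracle gives a matrix function $\tilde Y$ in which every entry has mean absolute error at most $\eta_0$.

It remains to move the maximum over $j$ inside the expectation. Let $\hat Z$ be an empirical estimate, with entrywise error at most $\eta_0$, of
$$Z=\mathbb E[\phi(o_{h+1})\phi(o_h)^\top]=M_{h+1}T_{h,a}\,\mathrm{diag}(\mu_h)M_h^\top .$$
By linear programming, find $P\in\mathbb R^{d\times d}$ such that $\sum_k\max_j|P_{jk}|\le\kappa$ and all entries of $(P-I)\hat Z$ are at most $2\kappa\eta_0$ in absolute value. The matrix $M_{h+1}G_{h+1}$ is feasible. For any solution, the entries of $(P-I)Z$ are at most $4\kappa\eta_0$ in absolute value. Hence
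$$\mathbb E\|(P-I)Y_{h,a}(o)\mathbf e_i\|_\infty\le\sum_s\mu_h(s)\|(P-I)M_{h+1}T_{h,a}\mathbf e_s\|_\infty=\sum_s\|(P-I)ZG_h^\top\mathbf e_s\|_\infty\le4\kappa^2\eta_0 .$$
The first constraint on $P$ also gives $\mathbb E\|P(\tilde Y(o)-Y_{h,a}(o))\mathbf e_i\|_\infty\le\kappa\eta_0$. So $P\tilde Y$, clipped to $[-1,1]$, satisfies (2). Hoeffding's inequality and a union bound give the stated probability. ∎

In Sections 5 and 6, we condition on the estimates and assume (2).

## 5 A linear program for filtering

To *pad* an observation $o$ at step $t$, draw $r\in[n]$ uniformly and form $D\in\mathcal O^n$ with $D[r]=o$. The other entries are independent draws from $m_t$. The padded observation is $z=(D,r)$.

Fix $h\in[H+1]$ and let $g=\max\{1,h-L\}$. A *window* at step $h$ is a sequence $w=(z_t,a_t)_{g\le t<h}$, where $z_t=(D_t,r_t)$. A *continuation from $t$* is any sequence $\tau\in([n]\times[A])^{h-t}$. For numbers $x_{\tau,j}$ indexed by these continuations and by $j\in[d]$, define the norm
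$$\|x\|_{(t)}=\sum_{r_t}\max_{a_t}\ \cdots\sum_{r_{h-1}}\max_{a_{h-1}}\ \max_j|x_{\tau,j}| .$$
It bounds the sum of $\max_j|x_{\tau,j}|$ over all sequences of positions, whenever each action is a function of the positions so far.

**Algorithm 1: $\mathsf{Filter}(w)$**

1. Using only $D_g,\dots,D_{h-1}$ and a deterministic solver, find vectors $u_{\tau,j}\in\mathbb R^d$, for all continuations from $t=g,\dots,h$, such that $u_{\emptyset,j}=\mathbf e_j$ and
$$\Big\|\big(\|u_{\tau,j}\|_1\big)_{\tau,j}\Big\|_{(t)}\le3\kappa\qquad\text{for all }t, \tag{3a}$$
$$\Big\|\Big(\langle u_{(r,a,\tau),j},\hat Q_t\mathbf e_i\rangle-\tfrac1n\langle u_{\tau,j},\hat Y_{t,a}(D_t[r])\mathbf e_i\rangle\Big)_{(r,a,\tau),j}\Big\|_{(t)}\le\zeta\qquad\text{for all }t<h\text{ and all }i. \tag{3b}$$
If there is no solution, return $c(w)=0$.
2. Let $\tau=(r_t,a_t)_{g\le t<h}$ be the positions and actions in $w$. Set $\hat y_j=\langle u_{\tau,j},\hat Q_gc^0_g\rangle$ for each $j$.
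3. Return a minimizer $c(w)$ of $\|\hat y-\hat y_1\hat Q_hc\|_\infty$, subject to $\|c\|_1\le R$ and $\|\hat Q_hc\|_\infty\le2$.

With auxiliary variables for absolute values and maxima, both problems are linear programs of size $\mathrm{poly}(d)(nA)^{O(L)}$. The main result of this section is the following.

**Lemma 5.1** (Guarantee for $\mathsf{Filter}$). *Start the POMDP at step $g$ from $s_g\sim\mu_g$. Pad each observation independently, and let each $a_t$ be a fixed function of $z_g,\dots,z_t$. Let $w$ be the window at step $h$, and let $\beta$ be the law of $s_h$ given $w$. Let $q$ be the probability that $s_t\notin\mathcal C_t$ for some $g\le t<h$. Then*
$$\mathbb E\|M_h\beta-\hat Q_hc(w)\|_\infty\le39\kappa q+43HR\zeta .$$

### 5.1 Feasibility

Given $D=(D_t)_t$, define importance-weighted emissions and operators by
$$\lambda_t(r\mid s)=\mathbf 1[\mu_t(s)\ge\eta]\,\frac{O_t(D_t[r]\mid s)}{n\,m_t(D_t[r])},\qquad F_t(r,a)=T_{t,a}\,\mathrm{diag}(\lambda_t(r\mid\cdot)).$$
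We set $\lambda_t(r\mid s)=0$ if the denominator vanishes. Call $D$ *typical* if, for all $t,s,i$,
$$\sum_r\lambda_t(r\mid s)\le1+\frac1H,\qquad \sum_r\max_a\Big\|M_{t+1}F_t(r,a)V_t\mathbf e_i-\tfrac1n\hat Y_{t,a}(D_t[r])\mathbf e_i\Big\|_\infty\le3SA\eta. \tag{4}$$

**Lemma 5.2.** *In the process of Lemma 5.1, $D$ is typical with probability at least $1-\eta$.*

*Proof.* Each sum in (4) is the average, over the entries of $D_t$, of a fixed function. In the first sum, the function has range $[0,1/\eta]$ and mean at most $1$ under $m_t$. In the second, it has range $[0,2]$ and mean at most $(S+A)\eta$. Here $S\eta$ accounts for the states with $\mu_t(s)<\eta$, and $A\eta$ comes from (2).

Apply Hoeffding's inequality to the $n-1$ padding draws, and take a union bound over $t,s,i$. The real observation contributes at most $1/(\eta n)$ to the first sum and $2/n$ to the second. The choice of $n$ gives the claim. ∎

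For any family $u$ and any $v\in\mathbb R^S$, define the *true residual*
$$\mathcal R_t(u,v)_{(r,a,\tau),j}=\langle u_{(r,a,\tau),j},M_tv\rangle-\langle u_{\tau,j},M_{t+1}F_t(r,a)v\rangle .$$

**Lemma 5.3.** *If $D$ is typical, the program (3) is feasible. Moreover, every solution satisfies $\|\mathcal R_t(u,V_tc)\|_{(t)}\le2\zeta\|c\|_1$ for all $t<h$ and all $c$.*

*Proof.* Suppose that $u$ satisfies (3a). By (2) and (4), the array in (3b) differs from $\mathcal R_t(u,V_t\mathbf e_i)$ by at most
$$3\kappa\eta+3\kappa\cdot3SA\eta\le\zeta$$
in the norm $\|\cdot\|_{(t)}$. This proves the second claim, by linearity in $c$.

For feasibility, it now suffices to find $u$ that satisfies (3a) and has zero true residual. Define
$$\alpha_{\emptyset,j}=M_h^\top\mathbf e_j,\qquad \alpha_{(r,a,\tau),j}=F_t(r,a)^\top\alpha_{\tau,j}.$$
For a nonempty continuation $\tau$ from $t$, set $u_{\tau,j}=G_t^\top\alpha_{\tau,j}$. Then $M_t^\top u_{\tau,j}=\alpha_{\tau,j}$ for every $\tau$, including the empty one. So all true residuals vanish.

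Backward induction, using (4) and the triangle inequality, shows that $\|(\alpha_{\tau,j}(s))_{\tau,j}\|_{(t)}\le(1+1/H)^{h-t}\le3$ for each $s$. Since $\|u_{\tau,j}\|_1\le\sum_{s,k}|G_t[s,k]|\,|\alpha_{\tau,j}(s)|$, constraint (3a) follows. ∎

### 5.2 Accuracy

*Proof of Lemma 5.1.* For fixed $D$, the actions are functions of the positions. For each sequence of positions $\mathbf r=(r_g,\dots,r_{h-1})$, define
$$f_g=\mu_g,\qquad f_{t+1}=F_t(r_t,a_t)(f_t-f_t^{\rm out}),$$
where $f_t^{\rm out}$ is the restriction of $f_t$ to the complement of $\mathcal C_t$. The vector $f_t$ depends only on $\mathbf r_{<t}$. By Lemma 4.1, $f_t=V_tc$ for some $c$ with $\|c\|_1\le R\|f_t\|_1$.

**Change of measure.** A covered state $s$ has $\mu_t(s)\ge\sigma'/A\ge\eta$. It therefore emits the padded observation $(D_t,r)$ with probability $m_t^{\otimes n}(D_t)\,\lambda_t(r\mid s)$. Write $m(D)=\prod_tm_t^{\otimes n}(D_t)$. It follows that $m(D)f_h(s)$ is the probability of seeing $(D,\mathbf r)$, staying covered at all steps before $h$, and ending in $s$. In the same way,
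$$\mathbb E_{D\sim m}\sum_{t=g}^{h-1}\sum_{\mathbf r_{<t}}\|f_t^{\rm out}\|_1=q. \tag{5}$$

**Telescoping.** Fix a typical $D$. The solution $u$ does not depend on $\mathbf r$. Let $\tau_t$ be the continuation from $t$ determined by $\mathbf r$, and put $X_{t,j}=\langle u_{\tau_t,j},M_tf_t\rangle$. Then $X_h=M_hf_h$. Also, (2) and (3a) give $\sum_{\mathbf r}\|\hat y-X_g\|_\infty\le3\kappa A\eta\le\zeta$. For $t<h$,
$$X_{t,j}-X_{t+1,j}=\mathcal R_t(u,f_t)_{\tau_t,j}+\langle u_{\tau_{t+1},j},M_{t+1}F_t(r_t,a_t)f_t^{\rm out}\rangle .$$
Fix $\mathbf r_{<t}$ and sum over the remaining positions. By Lemma 5.3, (3a) and (4),
$$\sum_{\mathbf r_{\ge t}}\|X_t-X_{t+1}\|_\infty\le2\zeta R\|f_t\|_1+6\kappa\|f_t^{\rm out}\|_1 .$$
By (4), $\sum_{\mathbf r_{<t}}\|f_t\|_1\le3$. So the errors $e(\mathbf r)=\|\hat y-M_hf_h\|_\infty$ satisfy
$$\sum_{\mathbf r}e(\mathbf r)\le7HR\zeta+6\kappa\sum_{t}\sum_{\mathbf r_{<t}}\|f_t^{\rm out}\|_1. \tag{6}$$

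**Normalization.** Suppose that $f_h\neq0$, and write $f_h/\|f_h\|_1=V_hc^\circ$ with $\|c^\circ\|_1\le R$. Since $R\eta\le1$, the vector $c^\circ$ is feasible in line 3. Since $\phi_1\equiv1$, we have $|\hat y_1-\|f_h\|_1|\le e(\mathbf r)$. The objective at $c^\circ$ is therefore at most $3e(\mathbf r)+R\eta\|f_h\|_1$. Hence
$$\big\|M_hf_h-\|f_h\|_1\hat Q_hc(w)\big\|_\infty\le6e(\mathbf r)+R\eta\|f_h\|_1. \tag{7}$$
This also holds if $f_h=0$.

**Putting it together.** Let $x_w(s)=\Pr[w,\ s_h=s]$. The quantity to be bounded is
$$\sum_w\big\|M_hx_w-\|x_w\|_1\hat Q_hc(w)\big\|_\infty .$$
Each summand is subadditive in $x_w\ge0$, and is at most $3\|x_w\|_1$.

Write $x_w$ as $m(D)f_h$ plus a nonnegative remainder. The remainders have total mass $q$, and windows with atypical $D$ have total mass at most $\eta$. Applying (5), (6) and (7) to the rest gives the bound
$$3q+3\eta+6(7HR\zeta+6\kappa q)+R\eta\le39\kappa q+43HR\zeta .\qquad∎$$

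## 6 Planning with a learned filter

Let $w$ be a window at step $h\le H$, and let $c=c(w)$. Write $w\cdot(z,a)$ for the window at step $h+1$ obtained by appending $(z,a)$ and, if necessary, dropping the oldest pair.

Below, $\mathbb E_z$ averages over $o\sim m_h$ and its padding $z$. Set $U_{H+1}=0$, and define
$$\begin{aligned}
p_w(o)&=\max\{0,(\hat Y_{h,1}(o)c)_1\},\\
\Gamma_h(w,z)&=\min_a\{\ell_h(o,a)+U_{h+1}(w\cdot(z,a))\},\\
\mathrm{res}_h(w)&=\mathbb E_z\sum_a\big\|\hat Y_{h,a}(o)c-p_w(o)\,\hat Q_{h+1}c(w\cdot(z,a))\big\|_\infty,\\
U_h(w)&=\max\Big\{0,\ \frac{\mathbb E_z[p_w(o)\Gamma_h(w,z)]}{\max\{1,\mathbb E_zp_w(o)\}}-H\kappa\big(\mathrm{res}_h(w)+3AR^2\eta\big)\Big\}.
\end{aligned} \tag{8}$$
Here $p_w\in[0,R]$ is the predicted density of the next observation relative to $m_h$. Also, $0\le U_h\le H-h+1$.

We have $m_h(o)(Y_{h,1}(o)c)_1=(O_hV_hc)(o)$. Taking a positive part cannot increase the distance to a nonnegative number. So (2) gives, for all vectors $x\ge0$ and scalars $\lambda\ge0$,
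$$\sum_o|(O_hx)(o)-\lambda m_h(o)p_w(o)|\le\|x-\lambda V_hc\|_1+\lambda R\eta. \tag{9}$$

**The policy $\pi$.** At step $h$, the policy pads $o_h$ to get $z_h$. It then plays the action that minimizes $\ell_h(o_h,a)+\hat U_{h+1}(w_h\cdot(z_h,a))$, where $w_h$ is the current window and $\hat U$ is the estimate of Lemma 6.2 below. All positions and samples needed for this are drawn in advance, independently for each step, and stored with the policy. We call them its *stock*.

**The splices $\pi_1,\dots,\pi_H$.** Record one episode of $\pi$. The policy $\pi_g$ rolls in to step $g$. From then on, it acts as $\pi$ would if the first $g-1$ steps had been those of the recorded episode. In particular, $\pi_1=\pi$.

For $x>0$, let
$$\mathrm{rare}(x)=\sum_{g=1}^H\sum_{t=1}^H{\Pr}^{\pi_g}[\rho_t(s_t)<x].$$
This is a function of the stock and the recorded episode.

**Lemma 6.1** (Guarantee for one round). *In expectation over the stock and the recorded episode,*
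$$\mathbb E\,\mathrm{cost}(\pi)-\mathrm{cost}^\star\le O(AH^2\kappa^2)\Big(\sigma+\mathbb E\,\mathrm{rare}(\sigma)+\frac{A\kappa}{\sigma}\,\mathbb E\,\mathrm{rare}(\sigma')\Big).$$

The proof combines the next three lemmas.

### 6.1 Computing the values

**Lemma 6.2.** *There is $n'=\mathrm{poly}(S,A,H,\kappa,\epsilon^{-1})$ with the following property. Given any $A$ windows at step $h$, their values $U_h$ can be estimated with expected maximum error at most $\sigma/2$. This takes $Hnn'$ episodes and $H(n'A)^{O(L)}$ calls to $\mathsf{Filter}$.*

*Proof.* For each $t\ge h$, draw $n'$ padded observations from $m_t$. Define $\hat U$ by (8), with each $\mathbb E_z$ replaced by the average over the samples for that step. At most $A(n'A)^L$ windows arise at step $t$, and each is independent of the samples for step $t$.

For a fixed window, consider $p_w$, $p_w\Gamma_t$ and the integrand of $\mathrm{res}_t$, where $\Gamma_t$ uses the exact $U_{t+1}$. These are fixed functions of $z$, bounded by $3AHR$. Let $\xi=\sigma/(12H^2\kappa)$. Since $L\le H$, Hoeffding's inequality and a union bound show that a polynomial $n'$ makes all their averages $\xi$-accurate, except with probability $\sigma/(4H)$.

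The normalized empirical weights in (8) sum to at most one. So the maximum error grows by at most $(1+H+H\kappa)\xi$ per step, and it ends at no more than $\sigma/4$. The failure event adds at most $\sigma/4$ to the expectation. ∎

### 6.2 Optimism

The next lemma does not use the accuracy of the filter.

**Lemma 6.3.** *For every window $w$ at step $h$, every vector $x\ge0$ and every scalar $\lambda\ge0$,*
$$\lambda U_h(w)\le\mathrm{cost}_h^\star(x)+(H-h+1)\,\|x-\lambda V_hc(w)\|_1 .$$

*Proof.* We use backward induction. The case $h=H+1$ is trivial. Write $c=c(w)$ and $E=\|x-\lambda V_hc\|_1$. Let $a(o)$ be an optimal first action from $x$, and set
$$x_o=W_h(o,a(o))x,\qquad \lambda_o=\lambda m_h(o)p_w(o).$$
Bellman's equation gives
$$\mathrm{cost}_h^\star(x)=\sum_o\big[(O_hx)(o)\,\ell_h(o,a(o))+\mathrm{cost}^\star_{h+1}(x_o)\big].$$

For a padding $z$ of $o$, write $c'=c(w\cdot(z,a(o)))$. By (1) and (2),
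$$\begin{aligned}\sum_o\mathbb E_{z\mid o}\|x_o-\lambda_oV_{h+1}c'\|_1&\le E+\lambda\kappa\,\mathbb E_z\|Y_{h,a(o)}(o)c-p_w(o)Q_{h+1}c'\|_\infty\\&\le E+\lambda\kappa\big(\mathrm{res}_h(w)+2AR^2\eta\big).\end{aligned}$$
Apply the induction hypothesis to each pair $(x_o,\lambda_o)$, and use (9) for the immediate losses. This gives
$$\lambda\,\mathbb E_z[p_w\Gamma_h]\le\mathrm{cost}_h^\star(x)+(H-h+1)E+\lambda H\kappa\big(\mathrm{res}_h(w)+3AR^2\eta\big).$$
The normalization in (8) can only decrease the left side. The maximum with zero is harmless, because the claimed bound is nonnegative. ∎

### 6.3 Accuracy along the executed policy

Consider an episode of $\pi$ with a random stock. Let $b_h$ be the law of $s_h$ given the first $h-1$ steps, and define
$$\Delta_h=\|M_hb_h-\hat Q_hc(w_h)\|_\infty .$$
Let $\Delta_h^a$ be the same quantity when $a_{h-1}$ is replaced by $a$.

**Lemma 6.4.** *All the expectations $\mathbb E\Delta_h$ and $\mathbb E\Delta_h^a$ are at most*
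$$\bar\Delta:=3\,\mathbb E\,\mathrm{rare}(\sigma)+\sigma+\frac A\sigma\big(39\kappa\,\mathbb E\,\mathrm{rare}(\sigma')+43HR\zeta\big).$$

*Proof.* Let $g=\max\{1,h-L\}$. Let $\omega$ consist of the stock and the first $g-1$ steps. Given $\omega$, the policy is deterministic from step $g$ onwards. For $x\ge0$, put
$$\mathrm{Err}_\omega(x)=\sum_{o_g,\dots,o_{h-1}}\big\|M_hWx-\|Wx\|_1\hat Q_hc(w_h)\big\|_\infty,$$
where $W=W_{h-1}(o_{h-1},a_{h-1})\cdots W_g(o_g,a_g)$. This function is homogeneous, subadditive and at most $3\|x\|_1$. Moreover, $\mathbb E\Delta_h=\mathbb E\,\mathrm{Err}_\omega(b_g)$.

Starting from $\mu_g$ with an independent $\omega$ is exactly what the splice $\pi_g$ does. The padding for steps $t\ge g$ is independent of the rest of $\omega$. Conditioning on that rest and applying Lemma 5.1 gives
$$\mathbb E\,\mathrm{Err}_\omega(\mu_g)\le39\kappa\,\mathbb E\,\mathrm{rare}(\sigma')+43HR\zeta. \tag{10}$$
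If $g=1$, then $b_g=\mu_g$ and we are done.

Otherwise $h-g=L<H$. If $\rho_g(s)\ge\sigma$, then $\mathbf e_s\le(A/\sigma)\mu_g$. Compare the posteriors obtained from the priors $\mathbf e_s$ and $\mu_g$. By Lemma A.1 and the choice of $L$,
$$\mathrm{Err}_\omega(\mathbf e_s)\le2\sqrt{A/\sigma}\;e^{-\gamma^2L/4}+\frac A\sigma\mathrm{Err}_\omega(\mu_g)\le\sigma+\frac A\sigma\mathrm{Err}_\omega(\mu_g).$$
Now use $\mathrm{Err}_\omega(b_g)\le\sum_sb_g(s)\mathrm{Err}_\omega(\mathbf e_s)$. The states with $\rho_g(s)<\sigma$ contribute at most $3\,\mathbb E\,\mathrm{rare}(\sigma)$ in expectation, and (10) handles the others.

The same proof applies to $\Delta_h^a$, since the last action does not affect $q$ in Lemma 5.1. ∎

### 6.4 Putting it all together

*Proof of Lemma 6.1.* Condition on the first $h-1$ steps and on the part of the stock that they use. Write $w=w_h$, $c=c(w)$, $b=b_h$ and $\delta_h=\|b-V_hc\|_1+R\eta$. By (1) and (2),
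$$\delta_h\le\kappa\Delta_h+2\kappa R\eta .$$
By (9), $\|O_hb-m_hp_w\|_1\le\delta_h$. The normalization in (8) at most doubles this bound. Therefore
$$\mathbb E[\Gamma_h(w,z_h)]-U_h(w)\le2H\delta_h+H\kappa\big(\mathrm{res}_h(w)+3AR^2\eta\big). \tag{11}$$

To bound the residual, let $b'$ and $c'$ be the belief and the filter output after $(z,a)$. Suppressing the argument $o$,
$$\begin{aligned}m_h\big(\hat Y_{h,a}c-p_w\hat Q_{h+1}c'\big)={}&m_h(\hat Y_{h,a}-Y_{h,a})c+M_{h+1}W_h(o,a)(V_hc-b)\\&+(O_hb)\big(M_{h+1}b'-\hat Q_{h+1}c'\big)+(O_hb-m_hp_w)\hat Q_{h+1}c' .\end{aligned}$$
Take $\ell_\infty$ norms, average over the padding, and sum over $o$ and $a$. Since $\|\hat Q_{h+1}c'\|_\infty\le2$,
$$\mathrm{res}_h(w)\le3A\delta_h+\sum_a\mathbb E\,\Delta_{h+1}^a. \tag{12}$$

Now remove the conditioning. By Lemma 6.2, the action played at each step attains the minimum in $\Gamma_h$ to within $\sigma$ in expectation. Telescoping gives
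$$\mathbb E\,\mathrm{cost}(\pi)-U_1(\emptyset)\le H\sigma+\sum_h\mathbb E[\Gamma_h(w_h,z_h)-U_h(w_h)].$$
Lemma 6.3, with $x=\mu_1$ and $\lambda=1$, gives $U_1(\emptyset)\le\mathrm{cost}^\star+H\delta_1$. Combining these two bounds with (11), (12) and Lemma 6.4,
$$\mathbb E\,\mathrm{cost}(\pi)-\mathrm{cost}^\star\le O(AH^2\kappa^2)(\bar\Delta+R^2\eta+\sigma).$$
The lemma follows from $R^2\eta\le\sigma$ and $AHR\zeta\le12\sigma^2$. ∎

## 7 Learning a near-optimal policy

**Theorem 7.1.** *Consider a $\gamma$-observable POMDP with a $\kappa$-witness $\phi$ of dimension $d$, and a regression oracle. Let $\epsilon,\delta\in(0,1/2)$ and $N=SAH\kappa/\epsilon$. Let $\bar n=n_{\rm reg}(\eta_0,\eta/(2HA^2d^2))$, where $\eta$ and $\eta_0$ are the quantities of size $1/\mathrm{poly}(N)$ defined above.*

*There is an algorithm that outputs an $\epsilon$-optimal policy with probability $1-\delta$, using $\mathrm{poly}(N,\log(d/\delta))\cdot\bar n$ episodes. Its running time, and the time needed to execute its output, are at most*
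$$\mathrm{poly}(d,\bar n,\log(1/\delta))\cdot N^{O(\gamma^{-2}\log N)} .$$

**Algorithm 2**

1. Start with a pool that contains one arbitrary policy. Let $K=\lceil1/\sigma'\rceil$.
2. For $k=1,\dots,K$:
   - Let $\rho^k$ be the uniform mixture of the pool, and compute the estimates of Lemma 4.2 for it.
   - Draw a stock and form the policy $\pi^k$ of Section 6.
   - Record an episode of $\pi^k$, and add the $H$ splices to the pool.
3. Output $\pi^k$ for a uniformly random $k\in[K]$.

*Proof of Theorem 7.1.* Let $\mathrm{rare}^k$ be the function $\mathrm{rare}$ in round $k$. We claim that in every run, for all $x\ge1/K$,
$$\frac1K\sum_k\mathrm{rare}^k(x)\le2SH^2x. \tag{13}$$
Fix $t$ and $s$, and consider the sum of $\Pr[s_t=s]$ over the policies in the pool. This sum never decreases, and it grows by at most $H$ per round. In any round with $\rho^k_t(s)<x$, it starts below $xKH$. Its total growth during such rounds is therefore at most $xKH+H\le2xKH$. Summing over $t$ and $s$ proves (13).

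In each round, (2) fails with probability at most $\eta$, and the suboptimality is then at most $H$. Otherwise Lemma 6.1 applies. By (13) and the identity $A\kappa\sigma'/\sigma=\sigma$, the output of Algorithm 2 has expected suboptimality at most
$$H\eta+O(SAH^4\kappa^2\sigma)\le\epsilon/4,$$
provided that $C_0$ is large enough. By Markov's inequality, it is $\epsilon/2$-optimal with probability at least $1/2$.

Run Algorithm 2 independently $\lceil\log_2(2/\delta)\rceil$ times. Estimate the cost of each output to within $\epsilon/4$ by executing it, with total failure probability $\delta/2$. Return the output with the lowest estimate.

Each round uses the episodes of Lemma 4.2, at most $Hn+H^2nn'$ episodes for the stock, and one recorded episode. This gives the sample bound.

At each step, a policy in the pool acts either trivially or through a single earlier $\pi^k$ with its stored data. By Lemma 6.2, such a step takes time $\mathrm{poly}(d,N)(nn'A)^{O(L)}$. Finally, $nn'=\mathrm{poly}(N)\log(2d)$ and $L=O(\gamma^{-2}\log N)$. The powers of $\log d$ are absorbed using $(\ln 2d)^L\le2d\cdot L!$ and $L\le H$. ∎

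**Corollary 7.2.** *Let $N=SAHB/(\gamma\epsilon)$. For $\gamma$-observable POMDPs with $B$-linear emissions, there is an algorithm that uses no oracle and outputs an $\epsilon$-optimal policy with probability $1-\delta$. It uses $\mathrm{poly}(N,\log(d/\delta))$ episodes and time $\mathrm{poly}(d,\log(1/\delta))\cdot N^{O(\gamma^{-2}\log N)}$.*

*Proof.* Apply Theorem 7.1 with the witness bound of Lemma B.1 and the regression algorithm of Lemma B.2. ∎

## A Belief contraction

The following is a form of the belief contraction theorem of [GMR23].

**Lemma A.1.** *Let $x\le Cy$ be state distributions at some step of a $\gamma$-observable POMDP. Run a deterministic policy for $L$ steps from $x$. Let $\beta^x$ and $\beta^y$ be the final posteriors computed from the priors $x$ and $y$. Then*
$$\mathbb E\|\beta^x-\beta^y\|_1\le2\sqrt C\,e^{-\gamma^2L/4}.$$

*Proof.* For nonnegative vectors $x,y$, let
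$$\Psi(x,y)=\Big(\|x\|_1\|y\|_1-\big(\textstyle\sum_s\sqrt{x_sy_s}\big)^2\Big)^{1/2}.$$
This is the area of the parallelogram spanned by $\sqrt x$ and $\sqrt y$. By Cauchy–Schwarz, applying a stochastic matrix to both vectors cannot increase $\Psi$.

Now consider an observation step with emission matrix $O$. If $\Psi=0$, it stays zero. Otherwise, let $e,f$ be an orthonormal basis of the plane spanned by $\sqrt x$ and $\sqrt y$. With entrywise products, set
$$t=O\,\frac{e^2+f^2}2,\qquad \alpha=O\,\frac{e^2-f^2}2,\qquad \alpha'=O(ef).$$
Computing a Gram determinant shows that $\mathrm{diag}(\sqrt{O(o\mid\cdot)})$ multiplies areas in this plane by
$$\chi_o=(t_o^2-\alpha_o^2-\alpha_o'^2)^{1/2}.$$
The vector $(\chi_o,|\alpha_o|,|\alpha'_o|)$ has length $t_o$, and $\sum_ot_o=1$. By the triangle inequality,
$$\Big(\sum_o\chi_o\Big)^2+\|\alpha\|_1^2+\|\alpha'\|_1^2\le1 .$$
Both $e^2-f^2$ and $ef$ sum to zero. Also, $|e_s^2-f_s^2|/2+|e_sf_s|\ge(e_s^2+f_s^2)/2$. Observability therefore gives $\|\alpha\|_1+\|\alpha'\|_1\ge\gamma$, and so
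$$\sum_o\chi_o\le\sqrt{1-\gamma^2/2}\le e^{-\gamma^2/4}.$$

For a sequence of $L$ observations, let $W$ be the corresponding product of operators. Iterating the last bound gives $\sum_W\Psi(Wx,Wy)\le e^{-\gamma^2L/4}$.

For probability vectors, Cauchy–Schwarz gives $\|\beta-\beta'\|_1\le2\Psi(\beta,\beta')$. Since $\|Wx\|_1\le C\|Wy\|_1$, it follows that
$$\|Wx\|_1\,\|\beta^x-\beta^y\|_1\le2\sqrt C\,\Psi(Wx,Wy).$$
Summing over sequences completes the proof. ∎

## B Details for linear emissions

### B.1 The features are a witness

**Lemma B.1.** *If the emissions are $\gamma$-observable and $B$-linear, then $\phi$ is a $(9SB/\gamma^2)$-witness.*

*Proof.* We drop the index $h$. Let $v\in\mathbb R^S$ and $t=\sum_sv_s$, so that $|t|\le\|Ov\|_1$. Applying observability to $v-t\mathbf e_1$ gives $\gamma\|v\|_1\le3\|Ov\|_1$.

Let $\theta=\sum_sv_s\theta_s$. Then
$$\|Ov\|_1^2=\big(\mathbb E_\nu|\langle\theta,\phi\rangle|\big)^2\le\mathbb E_\nu\langle\theta,\phi\rangle^2=\langle\theta,Mv\rangle\le B\|v\|_1\|Mv\|_\infty .$$
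Hence $\|v\|_1\le(9B/\gamma^2)\|Mv\|_\infty$. By the Hahn–Banach theorem, each functional $Mv\mapsto v_s$ is represented by a vector of $\ell_1$ norm at most $9B/\gamma^2$. These vectors are the rows of $G$. ∎

### B.2 Regression

The regression function is a ratio of linear functions, so the Lasso does not apply directly. We clear the denominator and match moments.

**Lemma B.2.** *For $B$-linear emissions, the oracle of Definition 2.3 can be implemented with $n_{\rm reg}(\eta,\delta)=O(B^6\eta^{-10}\log(2d/\delta))$, in time polynomial in $d$ and $n_{\rm reg}$.*

*Proof.* Write $v(o)$ for $\langle v,\phi(o)\rangle$. Let
$$v^\star=\sum_s\Pr[s]\,\theta_s,\qquad u^\star=\sum_s\Pr[s]\,\mathbb E[y\mid s]\,\theta_s .$$
Both have $\ell_1$ norm at most $B$. The observation has law $\nu(o)v^\star(o)$, and the target is $f^\star=u^\star/v^\star$. In particular, $\Pr[v^\star(o)\le t]\le t$ for all $t>0$.

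Set $t=\eta/18$ and $\xi=t^5/B^2$, and write $\hat{\mathbb E}$ for the sample average. By linear programming, find $u,v$ of $\ell_1$ norm at most $B$ such that
$$\hat{\mathbb E}\,(1-v(o)/t)_+\le2t,\qquad \big|\hat{\mathbb E}\,[(y\,v(o)-u(o))\,\phi_j(o)\phi_k(o)]\big|\le\xi\quad\text{for all }j,k .$$
Output $u/v$ clipped to $[-1,1]$ where $v>0$, and $0$ elsewhere.

With probability $1-\delta$, the first average is within $t$ of its mean and the others are within $\xi$ of theirs, uniformly over $u$ and $v$:

- For the moment constraints, apply Hoeffding's inequality to the $2d^3$ products $y\phi_i\phi_j\phi_k$ and $\phi_i\phi_j\phi_k$, with accuracy $\xi/(2B)$.
- For the first constraint, the linear class has Rademacher complexity at most $B\sqrt{2\log(2d)/n_{\rm reg}}$, and the hinge is $1/t$-Lipschitz. The uniform deviation is therefore $O\big((B/t)\sqrt{\log(2d/\delta)/n_{\rm reg}}\big)$ [SB14, Chapter 26].

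On this event, $(u^\star,v^\star)$ is feasible. Let $(u,v)$ be any solution. Markov's inequality gives $\Pr[v(o)<t/2]\le6t$.

Put $E=f^\star v-u$. Then $|\mathbb E[E\phi_j\phi_k]|\le2\xi$ for all $j,k$. The function $Ev^\star=u^\star v-uv^\star$ is a combination of the products $\phi_j\phi_k$ with total weight at most $2B^2$. Hence $\mathbb E[E^2v^\star]\le4B^2\xi$.

Outside an event of probability $7t$, we have $v^\star>t$ and $v\ge t/2$, and so $|f^\star-u/v|\le2|E|/t$. The mean absolute error is therefore at most
$$14t+\frac2t\sqrt{\frac{4B^2\xi}{t}}=18t=\eta .\qquad∎$$

### B.3 Decision tree sensors

*Proof of Corollary 1.3.* As in [GMR24a], use conjunctions as features. We take all conjunctions of at most $k$ literals, including the empty one, so that $d\le(2p+1)^k$.

Let $\nu_h=\frac1S\sum_sO_h(\cdot\mid s)$. On the support of $\nu_h$, the ratio $O_h(o\mid s)/\nu_h(o)$ lies in $[0,S]$ and depends only on the leaf that $o$ reaches. There are at most $2^k$ leaves, and the indicator of each is a feature. So the emissions are $S2^k$-linear, and Corollary 7.2 applies. ∎
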